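# Exchangeable Networks That Can Be Grown in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node exchangeability and deletion-invariant causal structure have been proposed as rival symmetries for network models. We ask what is left when both are imposed. Of the 96 causal meta-DAGs of Bravo-Hermsdorff, Gunderson and Sadeghi, 52 do not force the dyads into a single sequence. We prove that an exchangeable network generated by any of these 52, with arbitrary structural equations, is of one of three kinds. It is an Erdős–Rényi graph; or, up to complementation and a short list of boundary cases, a union of cliques with a Pitman–Yor partition; or it is sampled from a random bi-affine form over the field with two elements. The third kind does occur: a symplectic network qualifies exactly when half its dimension follows a Heine law. No faithfulness, positivity or smoothness is assumed.

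## 1 Causality and Exchangeability

A network model can be symmetric in what it produces, or in how it produces it. The first choice leads to exchangeability and graphons. Bravo-Hermsdorff et al. [2025] develop the second. They treat dyads as the variables of a causal DAG, require this *meta-DAG* to survive node deletion, and find that many of the resulting structures can be evaluated in parallel.

The two symmetries do not exclude each other. A meta-DAG in which each dyad depends on all earlier ones can generate every distribution. The question is what parallelism costs: **which exchangeable networks can be grown by a distributed causal model?**

Earlier work classifies independence structures. Lauritzen et al. [2018] show that the dependence skeleton of an exchangeable network is one of four graphs. Sadeghi [2020] shows that, up to Markov equivalence, only six graphs can be faithful to such a network. Neither result identifies the distributions that factorize over a meta-DAG, since these need not be faithful to it.

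The closest classification of distributions concerns partitions. Extending Pitman [1996], Gnedin et al. [2010] characterize the Pitman–Yor family by the independence of the first block from the partition of the remaining elements. We pass from equivalence relations to arbitrary graphs. The main step is to show that *degree heterogeneity forces adjacency or non-adjacency to be transitive*. When degrees are homogeneous, a further family appears, coming from finite geometry.

**Outline.** Section 2 fixes the setting, and Section 3 states the classification. Section 4 gives applications, and Section 5 discusses the method and what remains open. The proofs are in the appendices.

## 2 The Framework

### 2.1 The Exchangeable Network

A ***network*** is a random simple graph $X=(X_{ij})$ on $\mathbb N$. We write $X[A]$ for its restriction to $A$, and $X[n]$ when $A=[n]=\{1,\dots,n\}$. It is ***exchangeable*** if relabeling the nodes preserves its law.

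By the Aldous–Hoover theorem [see Diaconis and Janson, 2008], there are then a random symmetric $W:[0,1]^2\to[0,1]$ and, independently of it, i.i.d. uniform variables $U_i$ such that the $X_{ij}$ are conditionally independent Bernoulli variables with means $W(U_i,U_j)$.

Node $i$ has ***row*** $w_i=W(U_i,\cdot)$ and ***degree*** $d_i=\int w_i$. It is ***isolated*** if $d_i=0$, ***universal*** if $d_i=1$, and ***ordinary*** otherwise. The law of $d_1$ is $\nu$.

### 2.2 The Distributed Meta-DAGs

A network is ***compatible*** with a meta-DAG if the law of every $X[n]$ factorizes over it. Equivalently, each dyad is some function of its parents and of independent noise.

The 96 meta-DAGs have 21 transitive closures [Bravo-Hermsdorff et al., 2025]. Two closures order the dyads totally. We call a meta-DAG ***distributed*** if its closure is one of the other 19. This means that its arrow types lie in one of the following three sets, which have 52 subsets altogether.

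| Meta-DAG | Arrow types | Parents $(ac)$ of $(ij)$, where $a<c$, $i<j$ |
|---|---|---|
| top-down | Hub, Path, Old, Far, Mid | $a\le i$ and $c\le j$ |
| bottom-up | Hub, New, Near | $a\ge i$ and $c\le j$ |
| simultaneous | Hub, Path, Far, Mid, Near | $c<j$ |

A dyad is not counted as its own parent. Adding arrows preserves compatibility, so it suffices to study these three.

## 3 Three Families of Networks

### 3.1 Cliques and Forms

A ***clique network*** joins two nodes when they share a block of an exchangeable partition. In the ***Pitman–Yor partition***, the $k$th block takes an independent $\mathrm{Beta}(1-\alpha,\theta+k\alpha)$ fraction of the remaining nodes [Pitman and Yor, 1997]. Here either $0\le\alpha<1$ and $\theta>-\alpha$, or $\alpha<0$ and $\theta=-m\alpha$, in which case there are $m$ blocks. In the ***uniform partition***, nodes choose independently among $m$ equally likely blocks.

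A ***bi-affine network*** is obtained by drawing a random finite affine space $E$ over $\mathbb F_2$, with a symmetric map $B:E\times E\to\mathbb F_2$ that is affine in each argument. One then sets $X_{ij}=B(V_i,V_j)$ for independent uniform $V_i\in E$.

**Theorem 1 (*Exchangeable networks with a distributed causal model*).** Let $X$ be exchangeable and compatible with a distributed meta-DAG. Then $X$ is compatible with the top-down meta-DAG, and one of the following holds.

- **(a)** $X$ is Erdős–Rényi, with a fixed edge probability.
- **(b)** $X$ or its complement is a clique network. Conditioned on having more than one block, its partition is Pitman–Yor, or uniform, or consists of singletons, or has exactly two blocks.
- **(c)** $X$ is bi-affine.

Every network in (a) and (b) is compatible with the top-down meta-DAG.

For the Pitman–Yor network, a single structural equation serves all dyads. If $i$ has an older neighbor $a$, set $X_{ij}=X_{aj}$. Otherwise, if $j$ has a neighbor older than $i$, set $X_{ij}=0$. In the remaining case, join $i$ and $j$ with probability
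$$\frac{1-\alpha+d_i^{\rm in}}{1+\theta+K\alpha+N}.$$
Here $K$ counts the cliques of $X[i-1]$. Among the nodes between $i$ and $j$, $N$ counts those outside these cliques, and $d_i^{\rm in}$ counts those adjacent to $i$. The rule is a form of affine preferential attachment.

### 3.2 A Family from Finite Geometry

A ***symplectic network*** is a bi-affine network in which $E=\mathbb F_2^{2R}$ for a random integer $R\ge0$, and $B$ is a nondegenerate alternating form.

**Theorem 2 (*Symplectic networks and the Heine law*).** A symplectic network is compatible with the top-down meta-DAG if and only if, for some $\zeta\ge0$,
$$P(R=r)\ \propto\ \frac{\zeta^{\,r}}{(4-1)(4^2-1)\cdots(4^r-1)},\qquad r=0,1,2,\dots\tag{1}$$

This is the Heine law, a $q$-analogue of the Poisson law, with $q=1/4$ [Kemp, 1992]. For $\zeta>0$, every finite graph has positive probability, because every alternating matrix is a Gram matrix in a large enough symplectic space. So even strict positivity does not single out Erdős–Rényi graphs.

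### 3.3 And the Other Two Causal Structures

**Theorem 3 (*Bottom-up and simultaneous growth*).** An exchangeable network is compatible with

- the simultaneous meta-DAG exactly when it is Erdős–Rényi or a mixture of the complete and empty graphs;
- the bottom-up meta-DAG exactly when it is Erdős–Rényi, a uniform clique network, or the complement of one.

## 4 Some Applications

### 4.1 Fixed Graphons

**Corollary 4 (*Graphons with a distributed causal model*).** A non-random graphon is compatible with a distributed meta-DAG exactly when it is constant, or when it or its complement consists of two cliques of any sizes or of finitely many equal cliques.

In particular, a non-constant stochastic block model with a connection probability in $(0,1)$ has no distributed causal model on its dyads. Sampling it in parallel relies on latent variables shared between dyads.

### 4.2 Prediction from Local Data

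By Lemma A.1, top-down compatibility is a sufficiency property. To predict how a newcomer links to a set $A$ of nodes, the observed dyads touching $A$ are as good as the whole observed network. Every exchangeable model outside Theorem 1 therefore loses predictive information, for some $A$, when only those dyads are recorded.

## 5 Discussion

**The method.** Fabius [1973] and Geiger and Heckerman [1997] characterize Dirichlet laws by independence properties, and Appendix B follows that tradition. The latter authors assume positive densities and both global and local parameter independence. Here only global independence is available, and the tables may have random zeros. We borrow the multiplicative symmetry of gamma measures [Tsilevich et al., 2001], and Johnson's passage from linear prediction to beta laws [Zabell, 1982].

**What remains.** Theorem 1 is an equivalence outside (c). Within (c), we determine the admissible laws of $(E,B)$ only for symplectic forms. The proofs also need infinitely many nodes, and say nothing about finite exchangeability.

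---

## Appendix A: Tools for the Top-Down Meta-DAG

Throughout, $X$ is exchangeable. Statements about nodes hold almost surely, and something ***occurs*** if it has positive probability. Every statement has a counterpart for the complement of $X$, which we use freely.

### A.1 Colors

Given $W$ and the $U_v$, let $\pi$ be the law of the adjacencies $\tau=(\tau_v)$ of one further node. That is, draw $z$ uniformly, then draw independent $\tau_v\sim\mathrm{Bernoulli}(w_v(z))$. Fix a finite set $A$.

- The ***color*** of $v\notin A$ is $(X_{av})_{a\in A}$. The marginal $\pi^A$ gives the limiting color frequencies.
- The ***palette*** of $A$ is the support of $\pi^A$, which is also the set of colors that appear.
- The ***profile*** of $v$ is $b_\sigma=\pi(\tau_v=1\mid\tau^A=\sigma)$, the fraction of nodes of color $\sigma$ that are adjacent to $v$.

A pair $u,v$ has ***type*** $X_{uv}$. The two nodes are ***twins*** if $\tau_u=\tau_v$ under $\pi$, and ***antitwins*** if $\tau_u=1-\tau_v$. They are ***orthogonal*** if both are ordinary and $\tau_u,\tau_v$ are independent under $\pi$.

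The pairs (row, color) are conditionally i.i.d. in a separable space. So every node has ***near-copies***: other nodes of its color whose rows are arbitrarily close to its own in $L^2$. Likewise, a node with a twin has a positive frequency of twins. Twins have equal $\{0,1\}$-valued rows and the same neighbors among the other nodes. All pairs in a twin class have the same type, the ***loop type*** of the class.

**Lemma A.1.** $X$ is compatible with the top-down meta-DAG if and only if, for all disjoint finite $A$ and $C$:

$(*)$ *Given $X[A]$ and the colors of all nodes, the law of $X[C]$ depends only on $X[A]$ and the colors in $C$.*

*Proof.* Under a DAG factorization, two ancestral sets are independent given their intersection. Apply this to the dyads inside $[n]$ and the dyads inside $[n']$ that touch $[k]$, where $k\le n\le n'$. Letting $n'\to\infty$ and relabeling gives $(*)$.

Conversely, $(*)$ implies that $P(X_{1j},\dots,X_{ij}\mid X[j-1])$ depends only on dyads touching $[i]$. Dividing by the same expression for $i-1$ gives the factorization. ∎

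For the rest of Appendices A–C, assume $(*)$. For a set $S$ of colors, the ***$S$-part*** is the colored network on the nodes with those colors, numbered in order of appearance within each color. A ***cell*** is the part of a single color. We use three consequences of $(*)$.

- **(C1)** Given $X[A]$ and all colors, on the event that the palette contains $S$, the law of the $S$-part depends only on $X[A]$ and $S$.
- **(C2)** Let $A\subset V$ with $V$ finite, and condition on $X[V]$ and the palette of $A$. Then $\pi^A$ is independent of the conditional laws $\kappa=(\pi^V(\cdot\mid\sigma))_\sigma$. The law of $\pi^A$ is its law given $X[A]$ and the palette, reweighted by $\prod_{v\in V\setminus A}\pi^A(\sigma_v)$, where $\sigma_v$ is the color of $v$.
- **(C3)** Each cell is an exchangeable network satisfying $(*)$.

For (C2), note that $\pi^A$ is read from the colors, while $\kappa$ and $X[V\setminus A]$ are read from the part. For (C3), apply $(*)$ to $A$ together with finitely many nodes of the cell.

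### A.2 The Degree Law

**Lemma A.2.** Suppose there occur pairs of ordinary nodes that are not twins, antitwins or orthogonal. Then $\nu$ restricted to $(0,1)$ is a multiple of a beta law or of a point mass.

*Proof.* Put
$$M(j,k)=E[d_1^j(1-d_1)^k],\qquad m(j,k)=\frac{M(j+1,k)}{M(j,k)},\qquad \lambda(j,k)=m(j+1,k)-m(j,k+1).$$
By $(*)$, a node with $j$ neighbors and $k$ non-neighbors so far links to the next node with probability $m(j,k)$, whatever else has been observed.

Condition on $X_{12}=x$ and on the colors over $\{1,2\}$ of finitely many nodes, of which $n_\sigma$ have color $\sigma$. Let $(j_i,k_i)$ be the resulting counts for node $i$. For two further nodes $c,c'$, conditioning on the color of $c$ gives
$$\operatorname{Cov}(X_{1c},X_{2c'})=\lambda(j_2,k_2)\operatorname{Cov}(X_{1c},X_{2c}).$$
Conditioning on the color of $c'$ gives the same identity with $\lambda(j_1,k_1)$.

Let $E_x$ average over the profile $(b_1,b_0)$ of node 2 over $\{1\}$, given that $X_{12}=x$ and node 1 is ordinary. Put $L=b_1^{n_{11}}(1-b_1)^{n_{10}}b_0^{n_{01}}(1-b_0)^{n_{00}}$. By (C1), $\operatorname{Cov}(X_{1c},X_{2c})$ is a positive multiple of $E_x[(b_1-b_0)L]$. Hence
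$$\big(\lambda(j_1,k_1)-\lambda(j_2,k_2)\big)\,E_x[(b_1-b_0)L]=0.\tag{2}$$
This also holds when the conditioning event is null, since then $E_xL=0$.

For some $x$, the support of $b$ contains a point $b^*$ with $0<|b_1^*-b_0^*|<1$. Take $N$ large. For each $j$ with $|2j-N|\le2$, choose counts with $(j_1,k_1)=(j,N-j)$ and
$$(n_{11},n_{10},n_{01},n_{00})=\tfrac N2\,(b_1^*,\,1-b_1^*,\,b_0^*,\,1-b_0^*)+O(1),$$
keeping zero entries exactly zero. One coordinate of $b^*$ lies in $(0,1)$, so we can make $j_2$ the same for all these $j$.

Now $L^{2/N}$ converges uniformly to a function whose unique maximum is at $b^*$. So the expectation in (2) is nonzero for large $N$, and $\lambda(j,N-j)$ has a common value $\lambda_N$ for $|2j-N|\le2$.

The definitions give $m(j,k+1)=(1-\lambda)m$ and $m(j+1,k)=(1-\lambda)m+\lambda$, with $m$ and $\lambda$ evaluated at $(j,k)$. Computing $m(j+1,k+1)$ in both orders gives $\lambda_{N+1}=\lambda_N/(1+\lambda_N)$.

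Since $\lambda_N$ is a positive multiple of a posterior variance, $\lambda_N=0$ gives a point mass. Otherwise $1/\lambda_N-N$ is eventually constant. Then there are $a_1,a_0$ with $m(j,k)=(j+a_1)/(j+k+a_1+a_0)$ for all large $j,k$ with $|j-k|\le1$.

Thus $M(j,j)$ and $M(j+1,j)$ are a fixed multiple of beta integrals for $j\ge j_0$. These moments determine the measure $t^{j_0}(1-t)^{j_0}\nu(dt)$, because the polynomials $t^i(1-t)^i$ and $t^{i+1}(1-t)^i$ span all polynomials. So $\nu$ has density proportional to $t^{a_1-1}(1-t)^{a_0-1}$ on $(0,1)$, and finiteness gives $a_1,a_0>0$. ∎

**Lemma A.3.** Suppose isolated nodes and ordinary nodes both occur. Then the cell of non-neighbors of a node contains a node isolated in that cell. Non-adjacent ordinary nodes are twins or orthogonal. If no such pair is orthogonal, the complement of $X$ is a clique network.

*Proof.* The first claim holds when node 1 is isolated, so it holds in general by (C1). It excludes non-adjacent ordinary antitwins.

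For the second claim, we may assume the hypothesis of Lemma A.2. Then $\lambda(j,k)$ depends only on $j+k$ when $j,k\ge1$. The atom at $0$ lowers $m(0,N+1)$, so $\lambda(0,N)$ is strictly larger than this common value.

Use (2) with $x=0$, $n_{11}=n_{01}=0$ and $n_{10}\ge1$. It shows that $(b_1-b_0)(1-b_1)$ is orthogonal to all polynomials, and so vanishes. The pair is therefore orthogonal or lacks color $10$. By symmetry, it is orthogonal or lacks color $01$. A pair lacking both colors is a pair of twins.

If no such pair is orthogonal, the non-neighbors of an ordinary node span no edge. By (C1), the same holds for an isolated node. So only the empty realization has isolated nodes, and non-adjacency is transitive. ∎

### A.3 Clique Networks

**Lemma A.4.** Suppose all nodes are ordinary, and every realization is a union of cliques or the complement of one. If both kinds occur, there are always two twin classes, each of frequency $1/2$.

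*Proof.* In a union of cliques, the cell $11$ of an adjacent pair is complete. In a complete multipartite graph with at least three parts, that cell is present and is not complete. So by (C1) the multipartite realizations have two parts, and symmetrically the others have two cliques.

By (C1), the kind is independent of $d_1$. The mean degree is at least $1/2$ for two cliques and at most $1/2$ for two parts, with equality only for equal frequencies. ∎

**Lemma A.5.** A clique network satisfies $(*)$ exactly when it is complete or is described by Theorem 1(b).

*Proof.* Assume $(*)$. Without ordinary nodes, $X$ is a mixture of the complete and empty graphs. Otherwise, note that non-adjacent ordinary nodes are never orthogonal. If isolated nodes occurred, Lemma A.3 would make the complement a clique network too, which leaves no ordinary nodes. So all blocks are infinite.

Condition on there being more than one block. If three blocks can occur, we apply Gnedin et al. [2010, Theorems 3 and 9]:

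> Let an exchangeable partition of $\mathbb N$ almost surely have more than one block, and give positive probability to block sizes $(2,2,1)$ on $[5]$. Suppose that, given the block of $1$ in $[n]$, the law of the partition of the remaining elements depends only on their number. Then the partition is Pitman–Yor or uniform.

The last hypothesis follows from (C1) for $A=\{1\}$.

Conversely, $X[A]$ and the colors determine all dyads except those between nodes with no neighbor in $A$. Suppose $A$ meets $K\ge1$ blocks. In the four cases of (b), the partition of those nodes is, respectively, Pitman–Yor$(\alpha,\theta+K\alpha)$, uniform on $m-K$ blocks, all singletons, or one block. In each case it is independent of the colors. ∎

## Appendix B: Proof of Theorem 1, Heterogeneous Degrees

**Proposition B.** If $\nu$ restricted to $(0,1)$ is neither zero nor concentrated at one point, then $X$ or its complement is a clique network.

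First, $W$ is never a constant in $(0,1)$. To see this, consider the event that node 1 is ordinary and all other nodes have a common profile $(p,p)$ over $\{1\}$. On this event $d_1=p$, by near-copies. The event and $p$ are both independent of $d_1$, by (C1). So the event is null.

### B.1 An Obstruction

For a pair, let $Z_\sigma$ be independent samples of the remaining coordinates of $\tau$, drawn from $\pi$ conditioned on the pair's coordinates being $\sigma$.

**Lemma B.1.** Suppose that:

1. over each pair with at least three colors, every profile depends on at most one of the two coordinates;
2. for each pair with four colors, $Z_{11}+Z_{00}$ and $Z_{10}+Z_{01}$ have the same law.

Then no pair has four colors.

*Proof.* Suppose a row $w$ is neither constant nor $\{0,1\}$-valued. Two near-copies then have four colors. In the limit, the profile of a third near-copy satisfies $b_{10}=b_{01}$ and $b_{11}>\int w>b_{00}$. This contradicts condition 1.

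By symmetry of $W$, constant rows with values in $(0,1)$ cannot coexist with $\{0,1\}$-valued rows, and if all rows are constant then so is $W$. Hence $W$ is $\{0,1\}$-valued.

The sequence $(W(z,U_v))_v$ determines the row of $z$, by the law of large numbers. So condition 2 says that the sum of random rows of colors $11$ and $00$ has the same law as the sum for colors $10$ and $01$.

Let $e,e'$ have colors $10,01$. By coupling, $w_e+w_{e'}=f+f'$ for typical rows $f,f'$ of colors $11,00$. Suppose $e,e'$ are not antitwins. They are ordinary and are not twins, so they have at least three colors.

Condition 1 passes to limits of rows, so it applies to the profiles of $f,f'$ over $\{e,e'\}$. These profiles sum to $\tau_e+\tau_{e'}$. The functions $1,\tau_e,\tau_{e'}$ are linearly independent on the palette, and profiles take values in $[0,1]$. So the two profiles are $\tau_e$ and $\tau_{e'}$, and $\{f,f'\}=\{w_e,w_{e'}\}$. This is impossible, since a row determines its color.

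Hence $e,e'$ are always antitwins, and the sums above are identically $1$. Each of the four colors is therefore a single twin class, and the classes form two antitwin pairs.

Let $y$ be a loop type in such a realization. Type $y$ has pairs of twins, whose $\{11,00\}$-part has four twin classes. It also has four-color pairs, since replacing a node by an antitwin flips the type. For four-color pairs, that part always has at most two twin classes. This contradicts (C1). ∎

### B.2 The Degenerate Case

Suppose all ordinary pairs are twins, antitwins or orthogonal. We claim that pairwise orthogonal nodes have mutually independent coordinates under $\pi$.

Assume this for $k$ nodes. Condition on $X[k+1]$ and on $[k]$ having all $2^k$ colors. By (C2) for each singleton, $d_1,\dots,d_k$ are independent and non-constant. By (C2) for $[k]$, they are independent of the profile $b$ of node $k+1$.

Let $f$ be the multilinear extension of $b$. Then
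$$\partial_if(d_1,\dots,d_k)=\pi(\tau_{k+1}=1\mid\tau_i=1)-\pi(\tau_{k+1}=1\mid\tau_i=0)\in\{0,\pm1\}.$$
The values $\pm1$ arise exactly when $b=\tau_i$ or $b=1-\tau_i$. For almost every other $b$, all the $\partial_if$ vanish on a product of two-point sets, so $b$ is constant. This proves the claim.

Both conditions of Lemma B.1 follow, so there are no orthogonal pairs. If $\nu$ charges $0$ or $1$, Lemma A.3 finishes the proof. Otherwise each realization consists of two antitwin classes, so it is two cliques or is complete bipartite. Lemma A.4 shows that only one kind occurs.

### B.3 Color Frequencies Are Dirichlet

By Lemma A.2, we may now assume that $\nu$ is proportional to $\mathrm{Beta}(a_1,a_0)$ on $(0,1)$.

A ***state*** on $A$ is an occurring value of $X[A]$ and of its palette $F$, with all nodes of $A$ ordinary. Define a measure on $(0,\infty)^F$ by
$$\Lambda(f)=E\Big[\int_0^\infty f(t\pi^A)\,t^{a_1+a_0+|A|-2}\,dt\ \Big|\ \text{state}\Big].$$
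Call $g:F\to(0,\infty)$ a ***symmetry*** if coordinatewise multiplication by $g$ sends $\Lambda$ to a multiple of itself. Symmetries form a closed group. Call the state ***free*** if every $g$ is a symmetry.

In a free state, uniqueness of Haar measure gives $\Lambda\propto\prod_\sigma y_\sigma^{\gamma_\sigma-1}dy$. All $\gamma_\sigma$ are positive, since $\Lambda$ is finite on bounded sets. So $\pi^A$ is Dirichlet$(\gamma)$. The state on a single node is free.

Let a state on $V\supset A$ extend a state on $A$. By (C2), its measure is a product $\Lambda'(dy)\otimes Q(d\kappa)$, where $\Lambda'\propto\prod_{v\in V\setminus A}y_{\sigma_v}\,\Lambda$. This gives two rules.

**Up.** A symmetry on $A$, viewed as a function of $\tau^V$, is a symmetry on $V$.

**Down.** If $g$ is a symmetry on $V$, then $\bar g_\kappa(\sigma)=E_\pi[g\mid\tau^A=\sigma]$ is a symmetry on $A$ for almost every $\kappa$. Moreover, tilting $\kappa$ by $g$ preserves $Q$-null sets.

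The first rule is immediate from the product form. For the second, multiplication by $g$ acts as $(y,\kappa)\mapsto(\bar g_\kappa y,T\kappa)$, where the tilt $T$ is a bijection. So there is a constant $\chi$ such that, for every test function $f\ge0$, the map $T$ sends $\Lambda'(f(\bar g_\kappa\,\cdot))\,Q(d\kappa)$ to $\chi\Lambda'(f)\,Q$. Comparing countably many $f$ with $f_0(y)=e^{-\sum y_\sigma}$ gives the first assertion. Taking $f=f_0$ gives the second.

**Lemma B.2.** Every state is free.

*Proof.* Take a non-free state with $k=|A|\ge2$ minimal. By Up, all positive functions of $k-1$ coordinates are symmetries. On the cube $\{0,1\}^A$, their logarithms span the kernel of $\Delta f=\sum_\sigma(-1)^{|\sigma|}f(\sigma)$. On a proper subset of the cube, they span everything. So $F$ is the whole cube, and $\Delta\log g$ takes only a discrete set of values on symmetries.

Let $f$ range over a finite-dimensional linear space such that every $e^f$ is a symmetry of an extension. Down and continuity give
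$$\Delta\log E_\pi[e^f\mid\tau^A=\cdot\,]=0.\tag{3}$$
Nodes that are not ordinary have constant coordinates, so they may be included in $f$ at no cost.

*Case $k=2$.* Taking $f=\sum_vt_v\tau_v$ in (3) gives condition 2 of Lemma B.1 for this state. A single term gives, for all $\xi>-1$,
$$(1+\xi b_{11})(1+\xi b_{00})=(1+\xi b_{10})(1+\xi b_{01}).\tag{4}$$
So $\{b_{11},b_{00}\}=\{b_{10},b_{01}\}$, and $b$ depends on at most one coordinate. If both types have a non-free state, (C1) extends this property to three-color palettes. That contradicts Lemma B.1.

So suppose type 1 has a non-free state and all type 0 states are free. Then no non-adjacent pair is orthogonal, as this event is null under a Dirichlet law.

For an ordinary $v$ of color $00$, we may take $f$ in (3) to be any function of $(\tau_1,\tau_v)$ or of $(\tau_2,\tau_v)$. The choices $\tau_2\tau_v$, $(1-\tau_2)\tau_v$ and $\tau_1\tau_v$ show that $b$ is constant. Then $v$ is orthogonal to node 1, which was excluded.

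Thus color $00$ consists of isolated nodes, and Lemma A.3 makes $X$ complete multipartite. But then an adjacent pair has no color $00$, a contradiction.

*Case $k\ge3$.* Take $f=t\tau_v\mathbf 1\{\tau^{A'}=\sigma'\}$ with $A'\subset A$ of size $k-2$. This gives (4) on every square face of the cube. So $b$ is affine, with at most one nonzero slope.

Suppose that, with positive probability, $b$ depends only on $\tau_1$, say, and takes a value in $(0,1)$. Tilting by the symmetry $\exp(\tau_v\tau_2+\tau_v\tau_3)$ makes it depend on both $\tau_2$ and $\tau_3$. This contradicts the preservation of null sets.

So every ordinary node is a twin or antitwin of a node of $A$. Isolated and universal nodes cannot coexist, so there are at most $2k+1<2^k$ colors, a contradiction. ∎

### B.4 From Dirichlet Laws to Cliques

There are now no orthogonal pairs. By Lemma A.3, we may assume that all nodes are ordinary.

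Set $\gamma_\sigma=0$ outside the palette. By (C2), the Dirichlet parameters are additive:
$$\gamma^V(\tau^A=\sigma)=\gamma^A_\sigma+\#\{v\in V\setminus A:\sigma_v=\sigma\}.\tag{5}$$
For a pair, (5) gives $\gamma_{10}=\gamma_{01}$. Call this number $\delta(u,v)$. It takes finitely many values, and it vanishes exactly for twins. Write $\bar x=1-x$.

**Step 1: every node has partial twins.** Write $v\approx_uv'$ if $X_{uv}=X_{uv'}=x$ and $\pi(\tau_u=\bar x,\ \tau_v\ne\tau_{v'})=0$.

Condition on a state on $[n]$ with $X_{12}=\dots=X_{1n}=\bar x$. By (5), the colors with $\tau_1=x$ have total parameter $a_x$, whatever $n$ is. Among $\ell+1$ further nodes with $X_{1v}=x$, the colors form a Pólya sequence. So the first shares its color with one of the others with probability at least $\ell/(a_x+\ell)$.

By (C1), this bounds the probability that the first node on side $x$ of node 1 agrees with one of the next $\ell$ on the first $n-1$ nodes of side $\bar x$. Let $n\to\infty$, and then $\ell\to\infty$. Every $v\neq u$ is therefore related by $\approx_u$ to another node. So there are countably many classes, each of positive frequency, and near-copies can be chosen within them.

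**Step 2: every node has a twin.** Suppose $v$ has none. For each $x$, choose $u_x$ with $X_{u_xv}=x$ that minimizes $\delta(u_x,v)$. Choose a near-copy $v'$ with $v'\approx_{u_0}v$ and $v'\approx_{u_1}v$. Put $x=X_{vv'}$ and $u=u_x$, so that all three pairs among $u,v,v'$ have type $x$.

Over $(u,v,v')$, the color $\bar x\bar xx$ is absent. The color $x\bar x\bar x$ is present if $v'$ was chosen close enough, because $\delta(u,v)>0$. By (5),
$$\delta(u,v)=\gamma_{x\bar xx}+\gamma_{x\bar x\bar x}>\gamma_{x\bar xx}+\gamma_{\bar x\bar xx}=\delta(v',v).$$
This contradicts the choice of $u$.

**Step 3: a twin class of loop type 1 is a connected component.** Suppose not. Then adjacent non-twins with color $11$ occur. Their palette is either full or $\{11,10,01\}$. Let $F$ be the largest such palette that occurs. We compare $F$ with the twin palette $\{11,00\}$.

Take a node $v$ of color $11$ and condition on $0<b_{11}<1$. For twins, this event occurs by assumption. If $F$ is full, condition also on whether $b_{00}=1$. By (C1), $b_{11}$ then has the same law under both palettes.

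For twins, the conditioning fixes the state of the triple. So by (5), $b_{11}$ has a single beta law, with parameter sum $a_1+2$. Under $F$, it has a mixture of beta laws, each with the smaller parameter sum $a_1+2-\delta$.

A beta variable $\beta$ with mean $p$ and parameter sum $t$ satisfies $E[\beta(1-\beta)]=p(1-p)\,t/(t+1)$. By concavity in $p$, the two laws cannot agree. This proves Step 3.

Likewise, a class of loop type 0 is a component of the complement. One realization cannot contain classes of both kinds. Lemma A.4 completes the proof of Proposition B. ∎

## Appendix C: Proof of Theorem 1, Homogeneous Degrees

Put $h_u=1-2w_u$. Say that $X$ has property **(H)** if $W$ is $\{0,1\}$-valued, there are finitely many twin classes, and all $\int h_u$ and $\int h_uh_v$ lie in $\{0,\pm1\}$.

**Proposition C.** If all ordinary nodes have the same non-random degree $d$, then $X$ is Erdős–Rényi, or $X$ or its complement is a clique network, or (H) holds.

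We may assume that ordinary nodes occur. Put $s=d(1-d)$, and for ordinary nodes put $r_{uv}=(\int w_uw_v-d^2)/s$. A pair with correlation $r$ has
$$\pi_{11}=d^2+sr,\qquad \pi_{10}=\pi_{01}=s(1-r),\qquad \pi_{00}=(1-d)^2+sr.$$
An ordinary pair of type $x$ is ***minimal*** if it lacks color $xx$. Its correlation is then a constant $\mu_x<0$. The pair is ***generic*** if it is neither minimal nor a pair of twins, that is, if $\mu_x<r<1$.

### C.1 Finitely Many Rows

We first show that generic pairs of type $x$ have a single correlation $r_x$. Take $x=1$. If universal nodes occur, Lemma A.3 gives $r_1=0$.

Otherwise, suppose $r$ is not constant. Node 2 has degree $d+(1-d)r$ within the cell of neighbors of node 1. By (C3) and Proposition B, that cell or its complement is a clique network.

Let $q$ be the mean profile of a node of color $11$ over an adjacent pair. By (C1), it does not depend on $r$. Since $\sum_\sigma\pi_\sigma q_\sigma=d$ for two values of $r$, we get $q_{11}+q_{00}=q_{10}+q_{01}$. In the clique case, $q_{11}=1$ and $q_{10}=q_{01}=0$, which is impossible. In the other case, $q_{10}=q_{01}=1$, which forces $d=1$.

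So inner products of rows take finitely many values. By near-copies, so do their norms. Distinct rows are therefore uniformly separated, and $W$ is a step function with countably many steps. The $[0,1]$-valued functions on these steps form a compact subset of $L^2$. Hence each realization has finitely many ***classes*** of equal rows.

### C.2 Comparison with Twins

Suppose ordinary twins of type $y$ occur. Over such twins, an ordinary node having correlation $r'$ with them has profile
$$b_{11}=d+(1-d)r',\qquad b_{00}=d-dr'.\tag{6}$$
Now let $1,2$ be a generic pair of type $y$, and let $S$ be the intersection of its palette with $\{11,00\}$. By (C1), its $S$-part has the same law as for twins. Suppose an ordinary node $v$ satisfies (6) on $S$. Evaluating $E_\pi[\tau_v(\tau_1+\tau_2-1)]=\pi_{11}b_{11}-\pi_{00}b_{00}$ gives
$$r_{1v}+r_{2v}=(1+r_y)\,r'.\tag{7}$$

Twins have further twins, so there is always a node $v$ of color $yy$ with $r'=1$. This node is ordinary. If $\nu(\{y\})=0$, this follows from its color. Otherwise it follows from Lemma A.3, which gives $S=\{11,00\}$.

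Non-twin correlations of type $y$ are at most $r_y<1$, so (7) makes $v$ a twin of 1 or 2. We have shown:

**(T)** *If ordinary twins of type $y$ occur, every generic pair of type $y$ has a member with twins of type $y$.*

### C.3 Rows That Are Not $\{0,1\}$-Valued

Suppose such rows occur. Among them, let class $u$ have the largest variance. Two nodes of $u$ form a generic pair of some type $y$, so $\operatorname{Var}w_u=sr_y$.

Take a class $v$ with $0<W(u,v)<1$. A pair drawn from $u$ and $v$ can have type $y$, and it is then generic, since class $u$ supplies color $yy$. Hence
$$\operatorname{Cov}(w_u,w_v)=\operatorname{Var}w_u\ge\operatorname{Var}w_v,\tag{8}$$
which forces $v=u$. So both types appear within $u$, and $r_0=r_1=\operatorname{Var}w_u/s$.

By (T), ordinary twins never occur. If isolated or universal nodes occurred, Lemma A.3 would give $w_u\equiv d$, and hence $W\equiv d$ in this realization. That contradicts the first claim of the same lemma.

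So no row is ever $\{0,1\}$-valued. Every pair with a member in $u$ is generic, and (8) makes all rows equal. Thus $X$ is Erdős–Rényi.

From now on $W$ is $\{0,1\}$-valued, and "loop type" refers to ordinary classes.

### C.4 Generic Pairs Are Orthogonal

Suppose first that, for each loop type $y$ that occurs, no generic pair has type $y$. If $\nu(\{y\})>0$ for such a $y$, Lemma A.3 finishes the proof. Otherwise a node of loop type $y$ forms pairs of type $y$ only with its twins, since those twins supply color $yy$. If one loop type occurs, $X$ or its complement is a clique network. If both occur, Lemma A.4 gives (H).

So assume that $y$ is a loop type and that generic pairs of type $y$ occur. If $\nu(\{y\})>0$, then $r_y=0$ by Lemma A.3. Otherwise, by (T), the value $r'=r_y$ occurs in (6) for a node $v$ of color $yy$. Such a node is ordinary and is not a twin of 1 or 2. So (7) reads
$$r_y+r_y^2=r_{1v}+r_{2v},\qquad r_{1v},r_{2v}\in\{r_y,\mu_y\}.$$
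A term $\mu_y$ would make the right side smaller than $r_y$. Hence $r_y^2=r_y$, and $r_y=0$.

Suppose generic pairs of type $x=\bar y$ occur too. If $x$ is a loop type or $\nu(\{x\})>0$, then $r_x=0$ as before. Otherwise every ordinary node has loop type $y$, so $r'=r_x$ occurs for color $xx$. Now (7) writes $r_x$ as a sum of two elements of $\{r_x,\mu_x\}$. Again $r_x=0$.

### C.5 The Degree Is One Half

Suppose $d\neq1/2$. By complementation, take $d<1/2$. Then all minimal pairs are adjacent.

*The ordinary classes of a realization have equal frequencies.* Restrict $W$ and $r$ to the ordinary classes. There $W$ has constant row sums, and $sr$ differs from the operator square of $W$ by a constant. So $r$ has constant row sums and commutes with $W$.

If there are no minimal pairs, the row sum of $r$ at $u$ is the frequency of class $u$, and the claim follows. Otherwise there are no universal nodes. For adjacent $u,v$, the symmetric kernel $\int W(u,t)\,r_{tv}\,dt$ equals the frequency of $v$, because $u$ is not adjacent to any $t$ that is minimal with $v$. So adjacent classes have equal frequencies. Distinct non-adjacent classes are orthogonal, and so share an ordinary neighbor. Call the common frequency $\varphi$.

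By (T), there occurs a node $u$ of loop type $y$ with an orthogonal partner $t$ of type $y$. It also has a non-adjacent orthogonal partner. If $y=0$, take $t$. If $y=1$, take any node adjacent to $t$ but not to $u$.

Now let $1,2$ be an orthogonal pair of type $y$. In its $\{11,00\}$-part, give the two colors weights $d$ and $1-d$, in place of $d^2$ and $(1-d)^2$. By (C1), the result is distributed as a whole network seen from a pair of twins. So its ordinary classes have equal weights. With positive probability, it contains a node $v$ of color $00$ with $b_{11}=b_{00}=d$.

A non-neighbor of $v$ of color $11$ is ordinary both in $X$ and in the part. Its class in the part has weight at least $\varphi/d$.

Let $v'$ be a twin of $v$ in the part. In $X$, both nodes are ordinary, are non-adjacent to 1 and 2, and are not twins of them. So both are orthogonal to 1 and 2, and both have constant profile $d$.

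If $v,v'$ were not twins in $X$, then $r_{vv'}\le0$, and they would disagree on frequency at least $2s=\pi_{10}+\pi_{01}$. They would then disagree throughout color $10$, giving $2d=1$. So the class of $v$ in the part has weight exactly $\varphi/(1-d)<\varphi/d$, a contradiction.

Thus $d=1/2$. Minimal pairs are then antitwins, and (H) holds. This proves Proposition C. ∎

### C.6 Property (H) Gives a Bi-Affine Form

Assume (H). Each cell of a node has a $\{0,1\}$-valued graphon and degrees in $\{0,\frac12,1\}$. Clique networks with these degrees satisfy (H), as do their complements. So by Proposition C, each cell satisfies (H).

*Triple integrals lie in $\{0,\pm1\}$.* Among any three nodes, one has the same adjacency to the other two. Call it node 1. The claim is clear if $h_1$ is constant or $h_2=\pm h_3$. Otherwise $\int h_2h_3=0$, so $\int h_1h_2h_3$ is, up to sign, the average of $h_2h_3$ over the cell containing 2 and 3. Property (H) for that cell gives the claim.

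*Realizations with an isolated or universal node.* All rows agree on the class of that node, so there are no antitwins. The distinct $h_u$ therefore form an orthonormal basis of the functions on classes. The product $h_uh_v$ has norm one and coefficients in $\{0,\pm1\}$, so it is a basis element up to sign. The same then holds for $h_uh_vh_t$. Evaluating on the isolated or universal class shows that this last sign is positive.

*Realizations with only ordinary nodes.* Integrating $\int h_uh_v$ over $v$ gives zero. So each class has an antitwin class of equal frequency. The $h_u$, taken up to sign, form an orthonormal basis of the functions that are odd under this pairing.

To evaluate $\int h_1h_2h_3h_4$ up to sign, replace nodes by antitwins until $2,3,4$ are all adjacent to 1. The integrand is even, so the integral is, up to sign, a triple integral in the cell of neighbors of 1. It therefore lies in $\{0,\pm1\}$. So the odd unit vector $h_1h_2h_3$ is again one of the $h_u$.

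In both cases, the set $E$ of rows is closed under sums of three modulo 2. It is therefore an affine space, on which $W$ is symmetric and bi-affine. Finally, if an $n\times n$ sign matrix has orthonormal rows for some column weights, then all the weights are $1/n$. So the classes are equally likely, and $X$ is bi-affine.

Propositions B and C, together with Lemma A.5, now prove Theorem 1 for the top-down meta-DAG. The networks listed in Theorem 3 all belong to (a) or (b), which gives the general statement. ∎

## Appendix D: Remaining Proofs

### D.1 Proof of Theorem 2

*Necessity.* The cell of non-neighbors of node 1 is symplectic. If $V_1=0$, its half-dimension has law proportional to $P(R=r)\,4^{-r}$. If $V_1\ne0$, it is sampled from $V_1^\perp/\langle V_1\rangle$, and its half-dimension has law proportional to $P(R=r+1)(1-4^{-r-1})$.

The number of twin classes reveals the dimension. So (C1) makes these two laws equal, which gives (1). The case $R\equiv0$ corresponds to $\zeta=0$.

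*Sufficiency.* We verify $(*)$. Let $|A|=k$, and let the matrix $X[A]$ have rank $2t$ over $\mathbb F_2$. Let $J$ be the radical of the span of the $V_a$, $a\in A$, and put $\rho=\dim J$.

The colors are independent and uniform on the annihilator of the linear relations among the $V_a$. So they carry no information about $R$ beyond those relations.

We count the tuples in $\mathbb F_2^{2r}$ with the given Gram matrix and relations. Choosing $t$ hyperbolic pairs, and then $\rho$ independent and mutually orthogonal vectors in their orthogonal complement, gives
$$\prod_{i=0}^{t-1}\tfrac12\,4^{r-i}(4^{r-i}-1)\ \prod_{i=0}^{\rho-1}2^i(4^{r-t-i}-1).$$
Multiply by $4^{-rk}$ and by (1). The conditional law of $R'=R-t-\rho$ is then proportional to
$$\frac{(\zeta\,4^{t-k})^{r'}}{\prod_{i=1}^{r'}(4^i-1)}.$$
This depends on $X[A]$, but not on $\rho$ or on the colors.

Write the space as an orthogonal sum $L\perp(J\oplus J')\perp E'$. Here $L$ is spanned by the $V_a$ indexing a maximal nonsingular principal submatrix of $X[A]$, the subspace $J'$ is totally isotropic and dual to $J$, and $\dim E'=2R'$.

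Decompose $V_u=\ell_u+x_u+y_u+e_u$ accordingly. The color of $u$ fixes $\ell_u$ and $y_u$, and leaves $x_u$ and $e_u$ independent and uniform. For $u,v\in C$,
$$X_{uv}=B(\ell_u,\ell_v)+B(x_u,y_v)+B(x_v,y_u)+B(e_u,e_v).$$
The first term is determined by $X[A]$ and the two colors. The joint law of the last terms is determined by the law of $R'$.

Given $R'$, the vectors $(B(x_u,y_v))_{v\in C}$, for $u\in C$, are independent and uniform on the annihilator of the linear relations among the $y_v$. A sum of $y_v$'s vanishes exactly when the corresponding sum of colors annihilates $\ker X[A]$. So these relations also depend only on $X[A]$ and the colors in $C$. This proves $(*)$. ∎

### D.2 Proof of Theorem 3

*Simultaneous.* The dyads $X_{1,n+1}$ and $X_{2,n+1}$ are independent given $X[n]$. By exchangeability and martingale convergence, their conditional law tends to $\pi^{\{1,2\}}$. So $\operatorname{Cov}(w_1,w_2)=0$. By near-copies every row is constant, so $W$ is a random constant $p$.

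Taking $n=2$ gives $\operatorname{Var}(p\mid X_{12})=0$. So $p$ has at most one value in $(0,1]$ and at most one in $[0,1)$. It is therefore non-random or $\{0,1\}$-valued. Conversely, independent dyads give the first case, and copying $X_{12}$ gives the second.

*Bottom-up.* The dyads inside an interval form an ancestral set. So with $A=\{2,\dots,n\}$, the colors of $1$ and $n+1$ are independent given $X[A]$. They are also conditionally i.i.d. with law $\pi^A$. Hence $\pi^A$ is a function of $X[A]$.

It follows that all degrees equal a constant $d$, and that $\int w_1w_2$ is a constant $c_x$ on pairs of type $x$. If only one type occurs, or if $c_0=c_1$, near-copies show that all rows are equal. Then $X$ is Erdős–Rényi.

Otherwise, by complementation, assume $c_1>c_0$. The rows determine $X_{12}$, so $W$ is $\{0,1\}$-valued. Near-copies give $d=\int w_1^2\in\{c_0,c_1\}$. Since $c_1\le d$, we get $c_1=d$. So adjacent nodes are twins, and $X$ consists of cliques of frequency $d$.

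Conversely, for $m$ equally likely cliques, reveal the dyads by increasing $j$ and then by decreasing $i$. If a node $c$ between $i$ and $j$ is adjacent to either of them, then $X_{ij}=X_{ic}X_{cj}$. Otherwise $X_{ij}=1$ with probability $1/(m-K)$, where the nodes between $i$ and $j$ meet $K$ cliques. This rule uses only bottom-up parents. ∎

### D.3 Proof of Corollary 4

Pitman–Yor partitions have random block frequencies, as do proper mixtures with the complete graph. So the non-random graphons in (a) and (b) are exactly those listed.

By Appendices B and C, any other compatible graphon has finitely many classes and has orthogonal pairs of some loop type $y$. The $\{11,00\}$-part of such a pair has fewer twin classes than the network. For twins of type $y$, that part has as many as the network. For a non-random graphon, this contradicts (C1). ∎
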